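\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\Ob}{\mathbf{0}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\nb}{\boldsymbol{\nu}}
\newcommand{\Lp}{\mathcal{L}_p}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
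\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Parametrizing All Stable Closed-loop Responses without Incremental Stability: Discrete-time Plants with Continuous Input-Output Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known parametrizations of all stabilizing output-feedback controllers for a nonlinear plant need more than stabilizability. They assume incremental stability, a contracting observer, or suitable kernel representations. We show that these assumptions are unnecessary in discrete time. Consider a strictly causal plant whose output at each time depends continuously on the past inputs, together with any one $\ell_p$-stabilizing base controller, where $1\le p\le\infty$. Both may be unstable. We construct a feedback architecture that puts the $\ell_p$-stable operators in bijection with the $\ell_p$-stabilizing controllers, under unmeasured input and output disturbances. If the base loop has finite gain, then a parameter has finite gain exactly when its closed loop does, with explicit bounds in both directions. The architecture clips the innovation of a minimum-energy estimator and restarts the base controller when needed. It requires global optimization online. We also give two complete but non-bijective variants. One is continuous whenever the base controller is. The other requires no optimization when the base loop is incrementally stable. Finally, we show that invertible architectures cannot always use an unscaled innovation and that, for $p<\infty$, they can fail for discontinuous plants.
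\end{abstract}

\section{Introduction}

For a finite-dimensional linear time-invariant (LTI) plant, knowing one stabilizing controller is enough to describe all of them through a free stable parameter \citep{Youla}. Stability then ceases to be a constraint in the design. This is especially useful when the parameter is a neural network trained on a nonconvex cost, because every iterate of the training is stabilizing.

The nonlinear extensions of this result ask for more. \citet{DesoerLiu} treat incrementally stable plants. \citet{Anantharam} allow unstable plants, provided that an incrementally stable controller makes them incrementally stable. \citet{Paice} and \citet{Fujimoto} start from stable kernel representations of the plant and the controller, which must be supplied and must be compatible with the stability notion of interest.

Interest in the problem has been renewed by unconstrained neural models of stable operators \citep{Revay}. Our starting point is the work of \citet{Galimberti} on discrete-time loops with unmeasured input and output disturbances. Their main result, Theorem~3, concerns $\ell_p$-stable plants with an incremental finite gain (i.f.g.). It states that internal model control (IMC) with a free $\ell_p$-stable parameter generates exactly the stable closed-loop maps. Their Theorem~4 adds a base controller. It still assumes an i.f.g.\ plant, which excludes even unstable LTI systems. It also needs an i.f.g.\ base loop and, for completeness, a base controller that is itself stable.

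\citet[Theorem~3]{Barbara} cover unstable state-space plants in the finite-gain setting. They assume a contracting and Lipschitz observer and, again, a stable base controller for completeness. \citet{FurieriLocal} removes global assumptions, for local stability under state feedback. \citet{Meroi} solve the dual problem of describing all plants stabilized by a given stable i.f.g.\ controller. A recent account of the area is given by \citet{Tutorial}.

Two obstacles run through these results. First, the free parameter must be driven by a signal that stays in $\ell_p$ however large the control becomes. A prediction error has this property under incremental assumptions, and can lose it without them. Second, the output of the parameter is the difference between the desired control and that of the base controller. If the base controller is unstable, this difference can diverge along a decaying trajectory. To our knowledge, it has remained open whether stabilizability and continuity alone suffice for a complete parametrization.

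\subsection{Contributions and outline}

We prove that they do, for strictly causal discrete-time plants. Section~\ref{sec:model} introduces the model and the main tool, the size of the smallest disturbance that explains the observed data.

Section~\ref{sec:main} removes the two obstacles in turn and states the main result, Theorem~\ref{th:main}. For every continuous plant with a stabilizing base controller, it gives a bijection between the stable parameters and the stable closed-loop maps. The parameter has the same input and output dimensions as the controller. All four stability hypotheses of \citet[Theorems~3 and~4]{Galimberti} are dropped: stability of the plant, i.f.g.\ of the plant, i.f.g.\ of the base loop, and stability of the base controller. If the base loop has finite gain, the bijection also preserves finite gain.

The architecture of Theorem~\ref{th:main} switches and solves optimization problems online. Section~\ref{sec:twoport} gives two alternatives, with larger and non-unique parameters. The first does not switch, and is continuous if the base controller is. The second assumes an i.f.g.\ base loop and uses only copies of the plant and of the base controller.

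Section~\ref{sec:limits} shows, within the class of invertible architectures, that rescaling the innovation can be unavoidable and that continuity of the plant cannot simply be deleted when $p<\infty$. The longer proofs are in the appendices.

\subsection{Notation}

Fix $p\in[1,\infty]$. We write $\ell^n$ for the set of sequences $\xb=(x_0,x_1,\dots)$ in $\mathbb{R}^n$, and $x_{t:0}=(x_0,\dots,x_t)$. The symbol $|\cdot|$ denotes the vector $p$-norm, and $\|\xb\|_t$ is the $p$-norm of $x_{t:0}$, with $\|\xb\|_{-1}=0$. Thus $\xb\in\ell_p$ if and only if $\sup_t\|\xb\|_t<\infty$. For $\alpha,\beta\ge0$ we set $\alpha\oplus\beta=|(\alpha,\beta)|$. Sequences are stacked as $(\xb;\xb')$, so that $\|(\xb;\xb')\|_t=\|\xb\|_t\oplus\|\xb'\|_t$.

An operator $\A$ is \emph{causal} if $(\A\xb)_t=A_t(x_{t:0})$, and \emph{strictly causal} if $(\A\xb)_t=A_t(x_{t-1:0})$. It is \emph{continuous} if each function $A_t$ is continuous. No uniformity in $t$ is implied. The set $\Lp$ consists of the causal operators that map $\ell_p$ into $\ell_p$.

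The \emph{gain} $\gamma(\A)$ is the least $\gamma$ such that $\|\A\xb\|_t\le\gamma\|\xb\|_t$ for all $\xb$ and $t$, and is $\infty$ if there is none. A causal operator is \emph{i.f.g.}\ with constant $\lambda$ if $\|\A\xb-\A\xb'\|_t\le\lambda\|\xb-\xb'\|_t$ for all $\xb,\xb'$ and $t$. Every i.f.g.\ operator is continuous.

\section{Closed-loop maps and explanations of the data}\label{sec:model}

\subsection{System model}

We use the feedback loop of \citet{Galimberti},
\begin{equation}\label{eq:loop}
\yb=\G(\ab+\db)+\vb,\qquad \ab=\K\yb .
\end{equation}
The plant $\G:\ell^m\to\ell^r$ is strictly causal and the controller $\K:\ell^r\to\ell^m$ is causal. The disturbance $\wb=(\vb;\db)$ is not measured. We call $\zb=(\yb;\ab)$ the \emph{data}, since these are the signals known to the controller.

Solving \eqref{eq:loop} forward in time defines a causal closed-loop map $\Z_\K:\wb\mapsto\zb$, and $z_t$ does not depend on $d_t$. The controller is \emph{stabilizing} if $\Z_\K\in\Lp$. \citet{Galimberti} use the map $\wb\mapsto(\yb;\ab+\db)$ instead, which gives the same notion of stability. Distinct controllers have distinct closed-loop maps, because any $\yb$ is produced by $\db=\Ob$ and $\vb=\yb-\G\K\yb$.

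\begin{assumption}\label{ass}
The plant $\G$ is continuous, and a stabilizing controller $\K'$ is given.
\end{assumption}

The assumption covers every stabilizable model $x_{t+1}=F_t(x_t,u_t)$, $y_t=H_t(x_t)$ with continuous $F_t,H_t$ and a given initial state. The \emph{base controller} $\K'$ need not be stable or continuous.

Let $(\bar\yb;\bar\ab)=\Z_{\K'}\Ob\in\ell_p$. Replace $\G$ by $\ub\mapsto\G(\ub+\bar\ab)-\bar\yb$ and each $\K$ by $\yb\mapsto\K(\yb+\bar\yb)-\bar\ab$. This subtracts the same $\ell_p$ sequence from every closed-loop map, and preserves stability, continuity and the i.f.g.\ property. We therefore assume, without loss of generality, that
\begin{equation}\label{eq:zero}
\G\Ob=\Ob,\qquad \K'\Ob=\Ob .
\end{equation}
All gains refer to these coordinates. We write $\gamma'=\gamma(\Z_{\K'})$, which may be infinite.

\subsection{Invertible architectures}

\begin{definition}\label{def:arch}
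An \emph{invertible architecture} is a family of maps
\[
\omega_t=R_t(y_{t:0};a_{t-1:0}),\qquad \nu_t=N_t(y_{t:0};a_{t:0})
\]
such that, with the other arguments fixed, $y_t\mapsto\omega_t$ is a bijection of $\mathbb{R}^r$ and $a_t\mapsto\nu_t$ is a bijection of $\mathbb{R}^m$. For a causal $\Q:\ell^r\to\ell^m$, the controller $\K_\Q$ is obtained by solving $\nu_t=Q_t(\omega_{t:0})$ for $a_t$ at each step. The architecture is \emph{exact} for $\G$ if $\K_\Q$ is stabilizing precisely when $\Q\in\Lp$.
\end{definition}

By construction, all data $\zb$ and their associated signals $\om,\nb$ satisfy
\begin{equation}\label{eq:equiv}
\ab=\K_\Q\yb\iff\nb=\Q\om .
\end{equation}

\begin{proposition}\label{prop:bij}
For an invertible architecture, $\Q\mapsto\K_\Q$ is a bijection of the set of causal operators $\ell^r\to\ell^m$. Moreover, for any causal $\K$, every $\om\in\ell^r$ is generated by exactly one data sequence of the form $(\yb;\K\yb)$.
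\end{proposition}
\begin{proof}
Fix $\K$, and let $\mathbf{R}_\K\yb$ and $\mathbf{N}_\K\yb$ be the signals $\om$ and $\nb$ generated by $(\yb;\K\yb)$. Given $\om$, one can solve uniquely for $y_0,y_1,\dots$ in turn. Hence $\mathbf{R}_\K$ has a causal inverse. By \eqref{eq:equiv}, $\K=\K_\Q$ holds if and only if $\Q=\mathbf{N}_\K\mathbf{R}_\K^{-1}$.
\end{proof}

IMC is the architecture $\om=\yb-\G\ab$, $\nb=\ab$. In this language, \citet[Theorem~3]{Galimberti} show that IMC is exact for i.f.g.\ plants in $\Lp$. Their incremental hypothesis matters, even for smooth plants with finite gain.

\begin{example}[IMC can destabilize a stable plant]\label{ex:imc}
Let $G_0=0$ and $G_t(u_{t-1:0})=g(u_{t-1})$, where $g(u)=u\sin(2\pi u^2)$. Then $\gamma(\G)\le1$. We have $g(2^t)=0$ and $g(\sqrt{4^t+1/4})>2^t$. So there is $d^*_t\in(0,2^{-t})$ with $g(2^t+d_t^*)=2^t$. Apply IMC with $\Q=2\mathbf{I}$, and take $\db=\db^*$ and $\vb=(1/2,0,0,\dots)$. By induction, $a_t=2^t$ and $y_{t+1}=\omega_{t+1}=2^t$. The disturbance lies in every $\ell_p$, but the response diverges.
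\end{example}

\subsection{The smallest explanation}

We say that $\wb$ \emph{explains} $\zb$ if $\yb=\G(\ab+\db)+\vb$. The data $\zb$ are \emph{explainable} if some $\wb\in\ell_p$ explains them. For $\qb=(\qb^y;\qb^a)$, let $\J\qb=(-\qb^y;\qb^a)$. The following facts are immediate from \eqref{eq:loop}. They also hold when all equalities are restricted to the times $0,\dots,t$.
\begin{itemize}
\item[(F1)] If $\ab=\K\yb$ and $\wb$ explains $\zb$, then $\zb=\Z_\K\wb$.
\item[(F2)] If $\wb$ explains $\zb$, then $\wb+\J\qb$ explains $\zb-\qb$.
\end{itemize}
By (F1), $\K$ is stabilizing if and only if all explainable data $(\yb;\K\yb)$ lie in $\ell_p$.

The size of the smallest explanation up to time $t$ is
\begin{equation}\label{eq:delta}
\delta_t=\delta_t(\zb)=\min_{d_{t:0}}\big\|\big(\yb-\G(\ab+\db);\,\db\big)\big\|_t,\qquad\delta_{-1}=0 .
\end{equation}
For a continuous plant the minimum exists, because the objective is continuous and coercive. It depends only on $y_{t:0}$ and $a_{t-1:0}$. This is the cost of minimum-energy estimation \citep{Mortensen}, which is also used to rank models in switched adaptive control \citep{Buchstaller}. By (F1),
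\begin{equation}\label{eq:gaindelta}
\ab=\K\yb\ \text{ and }\ \gamma(\Z_\K)<\infty\quad\Longrightarrow\quad\|\zb\|_t\le\gamma(\Z_\K)\,\delta_t .
\end{equation}

Let $\hat d_{t-1:0}$ be the lexicographically smallest minimizer in the problem defining $\delta_{t-1}$. The associated prediction is
\begin{equation}\label{eq:yhat}
\hat y_t=G_t(a_{t-1:0}+\hat d_{t-1:0}),\qquad \hat y_0=0 .
\end{equation}
For fixed $z_{t-1:0}$, let $f_t(x)$ be the value that $\delta_t$ takes when $y_t=x$.

\begin{proposition}\label{prop:delta}
Let $\G$ be continuous.
\begin{enumerate}
\item $\delta_t$ is nondecreasing in $t$, and $|\delta_t(\zb)-\delta_t(\zb')|\le\|\zb-\zb'\|_t$.
\item The data $\zb$ are explainable if and only if $\sup_t\delta_t<\infty$.
\item $\delta_{t-1}\le f_t(x)\le\delta_{t-1}\oplus|x-\hat y_t|$ for all $x$. Moreover, $f_t(x)>0$ for $x\ne\hat y_t$, and $f_t(x)\to\infty$ as $|x|\to\infty$.
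\end{enumerate}
\end{proposition}
Appendix~\ref{app:delta} contains the proof.

\section{Parametrization of stable closed-loop maps for continuous plants}\label{sec:main}

We construct $\om$ so that it lies in $\ell_p$ exactly when the data are explainable. We then construct $\nb$ so that, for explainable data, it lies in $\ell_p$ exactly when the data do. Together, these two properties give exactness.

\subsection{The clipped innovation}

The innovation $e_t=y_t-\hat y_t$ can be large although the disturbance is small, as with the plant of Example~\ref{ex:imc}. We shrink it so that $\|\om\|_t$ never exceeds $\delta_t$, without losing invertibility. Define
\begin{equation}\label{eq:phi}
\varphi_t(\rho)=\min\{f_t(x):\ |x-\hat y_t|\ge\rho\},\qquad \rho\ge0 .
\end{equation}
This is the size of the smallest disturbance that explains the past and causes an innovation of size at least $\rho$. Set
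\begin{equation}\label{eq:omega}
c_t=\varphi_t(|e_t|)-\|\om\|_{t-1},\qquad
\omega_t=\frac{c_t}{c_t+|e_t|}\,e_t ,
\end{equation}
with $\omega_t=0$ if $e_t=0$. The number $c_t$ acts as a remaining budget. When $|e_t|$ is small compared with $c_t$, the signal $\omega_t$ is close to $e_t$. When it is large, $|\omega_t|$ is close to $c_t$.

\begin{proposition}[Clipped innovation]\label{prop:clip}
Let $\G$ be continuous. For all data $\zb$, the recursion \eqref{eq:omega} is well defined and has the following properties.
\begin{enumerate}
\item For fixed $z_{t-1:0}$, the map $y_t\mapsto\omega_t$ is a homeomorphism of $\mathbb{R}^r$.
\item $\|\om\|_t\le\delta_t$ for all $t$.
\item $\om\in\ell_p$ if and only if $\zb$ is explainable.
\item If $\ab=\K\yb$ and $\gamma=\gamma(\Z_\K)<\infty$, then $\delta_t\le(5+6\gamma)\|\om\|_t$ for all $t$.
\end{enumerate}
\end{proposition}
We prove this in Appendix~\ref{app:clip}.

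\subsection{Restarting the base controller}

The usual choice $\nb=\ab-\K'\yb$ need not map $\ell_p$ data to $\ell_p$ when $\K'\notin\Lp$. We therefore switch the base controller off whenever $\nb$ has caught up with the data. Call time $t$ \emph{active} if
\begin{equation}\label{eq:active}
\|\yb\|_t\oplus\|\ab\|_{t-1}>\|\nb\|_{t-1},
\end{equation}
and \emph{idle} otherwise. For an active $t$, let $\tau=\tau(t)\ge0$ be the smallest integer such that $\tau,\dots,t$ are all active. Define
\begin{equation}\label{eq:nu}
\nu_t=a_t-\kappa_t,\qquad
\kappa_t=\begin{cases}K'_t(0,\dots,0,y_\tau,\dots,y_t)&\text{if $t$ is active},\\ 0&\text{if $t$ is idle}.\end{cases}
\end{equation}
The term $\kappa_t$ depends only on $y_{t:0}$ and $a_{t-1:0}$, so $a_t\mapsto\nu_t$ is a translation. If $\K'$ is a state-space controller started at an equilibrium at the origin, \eqref{eq:nu} simply resets its state to zero at each idle time. Controller resets are a familiar device in switching control \citep{Hespanha}. The rule \eqref{eq:active} is chosen to make the following estimates hold in both directions.

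\begin{proposition}[Restarted base controller]\label{prop:restart}
Under Assumption~\ref{ass}, the following hold for all data $\zb$.
\begin{enumerate}
\item If $\zb\in\ell_p$, then $\nb\in\ell_p$.
\item If $\zb$ is explainable and $\nb\in\ell_p$, then $\zb\in\ell_p$.
\item If $\gamma'<\infty$, then for all $t$,
\begin{align}
\|\zb\|_t&\le(1+\gamma')\|\nb\|_t+\gamma'\delta_t,\label{eq:zbound}\\
\|\nb\|_t&\le(1+\gamma')\|\zb\|_t+\gamma'\delta_t.\label{eq:nubound}
\end{align}
\item If $\nb=\Ob$, then $\ab=\K'\yb$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:restart} for the proof.

\subsection{Main result}

Together, \eqref{eq:omega} and \eqref{eq:nu} form an invertible architecture. At time $t$, its controller $\K_\Q$ measures $y_t$, computes $\omega_t$ and $\kappa_t$, and applies
\begin{equation}\label{eq:controller}
\nu_t=Q_t(\omega_{t:0}),\qquad a_t=\kappa_t+\nu_t .
\end{equation}

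\begin{theorem}\label{th:main}
Let $1\le p\le\infty$. Let $\G$ be strictly causal and continuous, and let $\K'$ be any stabilizing controller. In the coordinates \eqref{eq:zero}, the controller \eqref{eq:controller} has the following properties.
\begin{enumerate}
\item The map $\Q\mapsto\K_\Q$ is a bijection from the operators $\Q:\ell^r\to\ell^m$ in $\Lp$ onto the stabilizing controllers. Hence each stable closed-loop map is achieved by exactly one $\Q\in\Lp$. The parameter $\Q=\Ob$ gives $\K'$.
\item Suppose also that $\gamma'<\infty$. Then $\gamma=\gamma(\Z_{\K_\Q})$ is finite if and only if $\gamma(\Q)$ is finite, and
\begin{equation}\label{eq:gains}
\gamma\le\gamma'+(1+\gamma')\,\gamma(\Q),\qquad
\gamma(\Q)\le\big(\gamma'+(1+\gamma')\gamma\big)(5+6\gamma).
\end{equation}
\end{enumerate}
\end{theorem}
Appendix~\ref{app:main} derives the theorem from Propositions~\ref{prop:bij}, \ref{prop:clip} and~\ref{prop:restart}. The first bound in \eqref{eq:gains} turns a gain bound on a neural parameter into a gain bound on the closed loop. The second says how large a parameter gain suffices to reach all controllers of a given closed-loop gain. Both depend on the plant only through $\gamma'$.

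\begin{remark}[Relation with \citet{Galimberti}]
Since i.f.g.\ operators are continuous, every plant in Theorems~3 and~4 of that paper satisfies Assumption~\ref{ass}, with $\K'=\Ob$ in the first case. So do the plant of Example~\ref{ex:imc} and all stabilizable and detectable strictly proper LTI plants. Table~\ref{tab} compares the hypotheses with those of other works.
\end{remark}

\begin{remark}[Relation with kernel representations]
The maps $\zb\mapsto\om$ and $\zb\mapsto\nb$ belong to $\Lp$, and they vanish exactly when $\yb=\G\ab$ and $\ab=\K'\yb$, respectively. They thus play the role of the stable kernel representations of \citet{Paice} and \citet{Fujimoto}. The idea of parametrizing controllers through such a pair comes from those works. The new point is that a suitable pair can be constructed from Assumption~\ref{ass} alone.
\end{remark}

\begin{remark}[Relation with \citet{Barbara}]
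The plant of Example~\ref{ex:imc} has no correct Lipschitz observer, since such an observer would have to reproduce $g(u_0)$. It is therefore outside the scope of their Theorem~3.

Their model includes process noise and an unknown initial state, which can be added here. Let $\yb=\G(\ab+\db;\boldsymbol\xi)+\vb$, where $\G$ is jointly continuous and is causal in a further disturbance $\boldsymbol\xi$. Put $\wb=(\vb;\db;\boldsymbol\xi)$ and pad $\J\qb$ with a zero block. In \eqref{eq:delta}, minimize $\|\wb\|_t$ over $(d;\xi)_{t:0}$, and in \eqref{eq:yhat} use $\xi_t=0$. The proof of Theorem~\ref{th:main} is otherwise unchanged.
\end{remark}

\begin{table}[t]
\centering\small
\caption{Hypotheses of complete output-feedback parametrizations. The first three rows also cover continuous time.}\label{tab}
\begin{tabular}{p{5cm}|p{2.4cm}p{2.4cm}p{4.4cm}}
\hline
&Plant&Base controller&Further requirement\\
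\hline
\citet{DesoerLiu}&stable, i.f.g.&not used&none\\
\citet{Anantharam}&may be unstable&i.f.g.&i.f.g.\ compensated plant\\
\citet{Paice}; \citet{Fujimoto}&may be unstable&may be unstable&stable kernel representations\\
\citet{Galimberti}, Thm.~3&stable, i.f.g.&not used&none\\
\citet{Galimberti}, Thm.~4&i.f.g.&stable&i.f.g.\ base loop\\
\citet{Barbara}, Thm.~3&may be unstable&finite gain&contracting Lipschitz observer\\
\hline
Theorems~\ref{th:main} and~\ref{th:cont}&continuous&any stabilizing&none\\
Theorem~\ref{th:ifg}&may be unstable&may be unstable&i.f.g.\ base loop\\
\hline
\end{tabular}
\end{table}

Continuity, unlike the i.f.g.\ property, is preserved by any time-varying rescaling of the signals. A decay rate can therefore be prescribed without measuring the disturbances. For $\alpha\in(0,1)$, let $(\W\xb)_t=\alpha^{-t}x_t$. We say that $\K$ is \emph{stabilizing with rate $\alpha$} if $\W\wb\in\ell_p$ implies $\W\Z_\K\wb\in\ell_p$.

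\begin{corollary}
Suppose that a continuous, strictly causal plant $\G$ has a controller that is stabilizing with rate $\alpha$. Then all such controllers are given, each exactly once, by $\W^{-1}\K_\Q\W$ with $\Q\in\Lp$. Here $\K_\Q$ is the parametrization of Theorem~\ref{th:main} for the plant $\W\G\W^{-1}$.
\end{corollary}
\begin{proof}
The plant $\W\G\W^{-1}$ is continuous, and its closed-loop map with the controller $\W\K\W^{-1}$ is $\W\Z_\K\W^{-1}$.
\end{proof}

\section{Parametrizations without switching}\label{sec:twoport}

The rule \eqref{eq:active} and the choice of a minimizer in \eqref{eq:yhat} can make $\K_\Q$ discontinuous. Both can be avoided if the parameter need not be unique. Let $\Q$ generate a reference trajectory for the base controller:
\begin{equation}\label{eq:twoport}
\ab=\K'(\yb-\nb^y)+\nb^a,\qquad \nb=(\nb^y;\nb^a)=\Q\om .
\end{equation}
Whenever $\omega_t$ is a function of $y_{t:0}$ and $a_{t-1:0}$, these equations define a causal controller recursively. We give two choices of $\om$.

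\subsection{A continuous architecture}

Fix $\lambda>1$. Let $\varepsilon_t=(\delta_t^p-\delta_{t-1}^p)^{1/p}$ if $p<\infty$, and $\varepsilon_t=\delta_t$ if $p=\infty$. Starting from $\mu_{-1}=0$, define
\begin{equation}\label{eq:omegacont}
\mu_t=\varepsilon_t+(1-\lambda^{-1})\mu_{t-1},\qquad
\omega_t=\mu_t\,\frac{(1;y_t)}{|(1;y_t)|}\in\mathbb{R}^{r+1}.
\end{equation}
The magnitude of $\om$ records the size of the explanation, and its direction records the measurement. A split into magnitude and direction was used for the control input by \citet{MAD}.

\begin{theorem}\label{th:cont}
Under Assumption~\ref{ass}, consider \eqref{eq:twoport} and \eqref{eq:omegacont} with $\Q:\ell^{r+1}\to\ell^{r+m}$.
\begin{enumerate}
\item Every $\Q\in\Lp$ gives a stabilizing controller $\K$. If $\gamma'<\infty$, then $\gamma(\Z_\K)\le\gamma'+\lambda(1+\gamma')\gamma(\Q)$.
\item Every stabilizing $\K$ is obtained from some $\Q\in\Lp$ with $\gamma(\Q)\le\gamma(\Z_\K)$.
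\item If $\K'$ is continuous, the continuous operators $\Q\in\Lp$ give exactly the continuous stabilizing controllers.
\end{enumerate}
\end{theorem}
The argument is in Appendix~\ref{app:cont}. Note that point~2 replaces the quadratic bound in \eqref{eq:gains} by a linear one.

\subsection{The case of incrementally stable base loops}

If the base loop is i.f.g., a copy of that loop can replace the optimization \eqref{eq:delta}. Define
\begin{equation}\label{eq:omegaifg}
\hat v_t=y_t-G_t(a_{t-1:0}+\hat d_{t-1:0}),\qquad
\hat d_t=K'_t(-\hat v_{t:0}),\qquad
\omega_t=(\hat v_t;\hat d_t).
\end{equation}
Here a second copy of $\K'$ steers the internal model towards the measurements, and past estimates are never revised.

\begin{theorem}\label{th:ifg}
Let $\G$ be strictly causal, and let $\K'$ be a stabilizing controller such that $\Z_{\K'}$ is i.f.g.\ with constant $\lambda$. In the coordinates \eqref{eq:zero}, consider \eqref{eq:twoport} and \eqref{eq:omegaifg} with $\Q:\ell^{r+m}\to\ell^{r+m}$.
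\begin{enumerate}
\item Every $\Q\in\Lp$ gives a stabilizing controller $\K$, and $\gamma(\Z_\K)\le\lambda+\lambda(1+\lambda)\gamma(\Q)$.
\item Every stabilizing $\K$ is obtained from $\Q=\Z_\K\in\Lp$.
\end{enumerate}
\end{theorem}
We give the proof in Appendix~\ref{app:ifg}. By point~2, each stable closed-loop map serves as its own parameter. For $\K'=\Ob$ the scheme reduces to IMC. Compared with \citet[Theorem~4]{Galimberti}, it keeps the hypothesis on the base loop and drops those on the plant and on the stability of $\K'$. If $\G$, $\K'$ and $\Q$ are differentiable finite-dimensional state-space models, so is the controller.

\begin{remark}[Relation with existing constructions]
Up to signs, $\zb\mapsto\om$ in \eqref{eq:omegaifg} is one of the parallel projections of the base loop studied by \citet{DGS}. For linear systems, \citet{Mori} and \citet{Quadrat} avoid coprime factorizations by using a parameter of size $(r+m)\times(r+m)$. Theorem~\ref{th:ifg} can be read as a nonlinear counterpart of their results.
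\end{remark}

\begin{example}
The plant $(z-2)/(z(z-3))$ violates the parity interlacing condition, so each of its LTI stabilizing controllers is unstable \citep{YBL}. Let $\K'$ be one of them, and add $\epsilon\sin(u_{t-1})$ to the plant output. For small $|\epsilon|$, the base loop remains i.f.g.\ by the incremental small-gain theorem. Theorem~\ref{th:ifg} applies, although the plant is not i.f.g.\ and $\K'\notin\Lp$.
\end{example}

\section{Limits of invertible architectures}\label{sec:limits}

IMC and the usual observer-based architectures drive the parameter with a plain prediction error. The next result shows that no choice of predictor yields Theorem~\ref{th:main} in that form. It also shows that, for finite $p$, the theorem needs some regularity of the plant.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item For the plant of Example~\ref{ex:imc} and any $p\in[1,\infty]$, no exact invertible architecture has $\omega_t=y_t-h_t(z_{t-1:0})$, whatever the functions $h_t$.
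\item For $p<\infty$, there is a scalar, strictly causal, discontinuous plant with $\gamma(\G)\le1$ that has no exact invertible architecture.
\end{enumerate}
\end{proposition}
Both points are established in Appendix~\ref{app:limits}.

\section{Conclusions}

For a strictly causal, continuous discrete-time plant, one stabilizing controller is enough to parametrize all of them bijectively by a free stable operator. When the base loop has finite gain, the same architecture parametrizes the finite-gain closed loops.

Several limitations remain. Theorems~\ref{th:main} and~\ref{th:cont} assume exact global solutions of estimation problems that are generally nonconvex and whose horizon grows with time. We make no claim that these can be solved efficiently. Only Theorem~\ref{th:ifg}, which needs an i.f.g.\ base loop, avoids them. All results use an exact plant model, and they guarantee $\ell_p$-stability or finite gain rather than incremental stability. We also do not know whether the quadratic bound in \eqref{eq:gains} is sharp. Finding conditions under which a moving-horizon estimator can replace \eqref{eq:delta} is a natural next step.

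\appendix

\section{Proof of Proposition~\ref{prop:delta}}\label{app:delta}

(1) An explanation up to time $t$ is also one up to time $t-1$, which gives monotonicity. Applying (F2) with $\qb=\zb-\zb'$ gives $\delta_t(\zb')\le\delta_t(\zb)+\|\zb-\zb'\|_t$. The roles of $\zb$ and $\zb'$ can be exchanged.

(2) If $\wb\in\ell_p$ explains $\zb$, then $\delta_t\le\|\wb\|_t$ is bounded. Conversely, suppose that $\delta_t\le M$ for all $t$. Let $\wb^{(t)}$ be a smallest explanation up to time $t$, extended by zeros. All entries of these sequences have norm at most $M$, so a diagonal subsequence converges entrywise to some $\wb$. For each $s$ we have $\|\wb\|_s\le M$, so $\wb\in\ell_p$. For $t\ge s$,
\[
y_s=G_s\big(a_{s-1:0}+d^{(t)}_{s-1:0}\big)+v_s^{(t)} .
\]
Since $G_s$ is continuous, the equality passes to the limit. Hence $\wb$ explains $\zb$.

(3) The lower bound is monotonicity. The upper bound follows by choosing $d_{t:0}=(\hat d_{t-1:0},0)$ in \eqref{eq:delta}.

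If $f_t(x)=0$, the minimizing disturbance is zero, so $x=G_t(a_{t-1:0})$. In this case also $\delta_{t-1}=0$, which forces $\hat d_{t-1:0}=0$. Thus $x=\hat y_t$.

Finally, $f_t(x)\le M$ implies $|x|\le M+\max\{|G_t(a_{t-1:0}+d_{t-1:0})|:\|\db\|_{t-1}\le M\}$. The maximum is finite by continuity, so the sublevel sets of $f_t$ are bounded. \qed

\section{Proof of Proposition~\ref{prop:clip}}\label{app:clip}

\emph{Properties of $\varphi_t$.} Fix $z_{t-1:0}$. By Proposition~\ref{prop:delta}, $f_t$ is $1$-Lipschitz and coercive, so the minimum in \eqref{eq:phi} is attained. The same proposition shows that $\varphi_t(0)=\delta_{t-1}$, that $\varphi_t(\rho)>0$ for $\rho>0$, and that $\varphi_t(\rho)\to\infty$ as $\rho\to\infty$. Clearly $\varphi_t$ is nondecreasing.

For $\rho<\rho'$, a minimizer for $\rho$ becomes feasible for $\rho'$ after moving it away from $\hat y_t$ by at most $\rho'-\rho$. Hence $\varphi_t(\rho')\le\varphi_t(\rho)+\rho'-\rho$, and $\varphi_t$ is continuous. Since $y_t$ is feasible for $\rho=|e_t|$,
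\begin{equation}\label{eq:sandwich}
\delta_{t-1}\le\varphi_t(|e_t|)\le\delta_t .
\end{equation}

\emph{Points 1 and 2.} We show by induction that the recursion is well defined and that
\begin{equation}\label{eq:inv}
\|\om\|_t<\delta_t\quad\text{or}\quad\|\om\|_t=\delta_t=0 .
\end{equation}
This holds for $t=-1$. Assume it at time $t-1$, and put $c(\rho)=\varphi_t(\rho)-\|\om\|_{t-1}$. In either case of \eqref{eq:inv}, $c(0)\ge0$ and $c(\rho)>0$ for $\rho>0$. For $e_t\ne0$, equation \eqref{eq:omega} reads $\omega_t=\theta(|e_t|)\,e_t/|e_t|$, where
\[
\theta(\rho)=\Big(\frac1\rho+\frac1{c(\rho)}\Big)^{-1},\qquad \rho>0 .
\]
The function $\theta$ is continuous and strictly increasing, because $c$ is continuous and nondecreasing. It satisfies
\begin{equation}\label{eq:theta}
\tfrac12\min\{\rho,c(\rho)\}\le\theta(\rho)<\min\{\rho,c(\rho)\}.
\end{equation}
Therefore $\theta(\rho)\to0$ as $\rho\to0$, and $\theta(\rho)\to\infty$ as $\rho\to\infty$. This proves point~1.

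If $e_t=0$, then $\omega_t=0$ and $\delta_t=\delta_{t-1}$, so \eqref{eq:inv} persists. Otherwise, \eqref{eq:theta} and \eqref{eq:sandwich} give
\[
\|\om\|_t\le\|\om\|_{t-1}+|\omega_t|<\|\om\|_{t-1}+c_t=\varphi_t(|e_t|)\le\delta_t .
\]
This completes the induction and proves point~2.

\emph{Point 3.} If $\zb$ is explainable, then $\om\in\ell_p$ by point~2 and Proposition~\ref{prop:delta}(2).

For the converse, call $t$ \emph{clipped} if $|e_t|>c_t$. At a clipped time, \eqref{eq:theta} gives $c_t\le2|\omega_t|$, so
\begin{equation}\label{eq:clipped}
\delta_{t-1}\le\varphi_t(|e_t|)=\|\om\|_{t-1}+c_t\le3\|\om\|_t .
\end{equation}
At any other time, $|e_t|\le2|\omega_t|$, and Proposition~\ref{prop:delta}(3) gives $\delta_t\le\delta_{t-1}\oplus2|\omega_t|$. Iterating, we obtain
\begin{equation}\label{eq:unclipped}
\delta_t\le\delta_s+2\|\om\|_t\qquad\text{if $-1\le s\le t$ and none of $s+1,\dots,t$ is clipped}.
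\end{equation}
Let $\om\in\ell_p$. If infinitely many times are clipped, then $\delta_t$ is bounded by \eqref{eq:clipped} and monotonicity. Otherwise it is bounded by \eqref{eq:unclipped}. In both cases $\zb$ is explainable, by Proposition~\ref{prop:delta}(2).

\emph{Point 4.} If no time up to $t$ is clipped, use \eqref{eq:unclipped} with $s=-1$. Otherwise let $s\le t$ be the last clipped time. Write $\phi=\varphi_s(|e_s|)$, and let $x^*$ attain this minimum in \eqref{eq:phi}.

For any $x$, apply \eqref{eq:gaindelta} to the data that $\K$ generates from the measurements $(y_0,\dots,y_{s-1},x)$. This gives $|x|\le\gamma f_s(x)$. Taking $x=x^*$ and $x=\hat y_s$,
\[
|e_s|\le|x^*-\hat y_s|\le\gamma\phi+\gamma\delta_{s-1}\le2\gamma\phi .
\]
By Proposition~\ref{prop:delta}(3) and \eqref{eq:clipped},
\[
\delta_s\le\delta_{s-1}+|e_s|\le(1+2\gamma)\phi\le3(1+2\gamma)\|\om\|_t .
\]
Now \eqref{eq:unclipped} yields $\delta_t\le(5+6\gamma)\|\om\|_t$. \qed

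\section{Proof of Proposition~\ref{prop:restart}}\label{app:restart}

We first describe the two modes. At an idle time, $a_t=\nu_t$ and \eqref{eq:active} fails, so
\begin{equation}\label{eq:idle}
\|\zb\|_t=\|\yb\|_t\oplus\|\ab\|_{t-1}\oplus|a_t|\le\|\nb\|_{t-1}\oplus|\nu_t|=\|\nb\|_t .
\end{equation}
Now let $t$ be active, with $\tau=\tau(t)$. Define $q_s=z_s$ for $s<\tau$, and $q_s=(0;\nu_s)$ for $s\ge\tau$. Either $\tau=0$ or $\tau-1$ is idle, so $\|\zb\|_{\tau-1}\le\|\nb\|_{\tau-1}$. Therefore
\begin{equation}\label{eq:q}
\|\qb\|_s\le\|\nb\|_s\qquad\text{for all }s\ge\tau-1 .
\end{equation}
The sequence $\zb-\qb$ vanishes before $\tau$ and equals $(y_s;\kappa_s)$ for $\tau\le s\le t$. By \eqref{eq:nu} and $\K'\Ob=\Ob$, its second component is the response of $\K'$ to its first, up to time $t$. If $\wb$ explains $\zb$ up to time $t$, then (F2) and (F1) give
\begin{equation}\label{eq:activeid}
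\zb-\qb=\Z_{\K'}(\wb+\J\qb)\qquad\text{up to time }t .
\end{equation}

(1) Let $\zb\in\ell_p$. If infinitely many times are active, then $\|\nb\|_{t-1}<\|\zb\|_t$ for infinitely many $t$, so $\nb\in\ell_p$. Otherwise $\nu_t=a_t$ for all large $t$, and again $\nb\in\ell_p$.

(2) Let $\nb\in\ell_p$, and let $\wb\in\ell_p$ explain $\zb$. If infinitely many times are idle, \eqref{eq:idle} gives $\zb\in\ell_p$. Otherwise all large $t$ are active with the same $\tau$. Then \eqref{eq:activeid} holds for all time with a single $\qb$, which lies in $\ell_p$ by \eqref{eq:q}. Since $\Z_{\K'}\in\Lp$, we get $\zb\in\ell_p$.

(3) At idle times, \eqref{eq:zbound} follows from \eqref{eq:idle}. At an active time, choose $\wb$ with $\|\wb\|_t=\delta_t$. Then \eqref{eq:q} and \eqref{eq:activeid} give $\|\zb\|_t\le\|\nb\|_t+\gamma'(\delta_t+\|\nb\|_t)$, which is \eqref{eq:zbound}.

At the same active time, $\kappa_t$ is a component of entry $t$ in \eqref{eq:activeid}. That entry does not depend on the input disturbance at time $t$. We may therefore replace $(\J\qb)_t=(0;\nu_t)$ by zero, and obtain
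\begin{equation}\label{eq:kappa}
|\kappa_t|\le\gamma'(\delta_t+\|\nb\|_{t-1})\le\gamma'(\delta_t+\|\zb\|_t),
\end{equation}
where the last step uses \eqref{eq:active}.

To prove \eqref{eq:nubound}, fix any $t$. If no time up to $t$ is active, then $\|\nb\|_t=\|\ab\|_t$ and we are done. Otherwise let $s\le t$ be the last active time. Then $\nu_s=a_s-\kappa_s$, and $\nu_j=a_j$ for $s<j\le t$. Using \eqref{eq:active} and \eqref{eq:kappa} at time $s$,
\[
\|\nb\|_t\le\big(\|\nb\|_{s-1}\oplus|a_s|\oplus\dots\oplus|a_t|\big)+|\kappa_s|
\le\|\zb\|_t+\gamma'(\delta_t+\|\zb\|_t).
\]

(4) Let $\nb=\Ob$. As long as $y_{t:0}=0$, time $t$ is idle and $a_t=0=(\K'\yb)_t$. From the first nonzero measurement onwards, every time is active. The samples replaced by zeros in \eqref{eq:nu} are already zero, so $a_t=(\K'\yb)_t$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

By Proposition~\ref{prop:clip}(1) and \eqref{eq:nu}, the architecture is invertible. By Proposition~\ref{prop:bij}, each causal controller equals $\K_\Q$ for exactly one causal $\Q$. Proposition~\ref{prop:restart}(4) gives $\K_\Ob=\K'$. It remains to prove exactness and the gain bounds.

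\emph{Sufficiency.} Let $\Q\in\Lp$, $\wb\in\ell_p$ and $\zb=\Z_{\K_\Q}\wb$. The data are explainable, so $\om\in\ell_p$ by Proposition~\ref{prop:clip}(3). Hence $\nb=\Q\om\in\ell_p$, and $\zb\in\ell_p$ by Proposition~\ref{prop:restart}(2).

\emph{Necessity.} Let $\K_\Q$ be stabilizing, and take any $\om\in\ell_p$. By Proposition~\ref{prop:bij}, $\om$ is generated by some data $\zb=(\yb;\K_\Q\yb)$. These data are explainable by Proposition~\ref{prop:clip}(3), so $\zb\in\ell_p$ by (F1). Then $\Q\om=\nb\in\ell_p$ by Proposition~\ref{prop:restart}(1).

\emph{Gains.} Let $\gamma'<\infty$. Suppose first that $\gamma(\Q)<\infty$, and let $\zb=\Z_{\K_\Q}\wb$. By \eqref{eq:zbound} and $\|\om\|_t\le\delta_t\le\|\wb\|_t$,
\[
\|\zb\|_t\le\big((1+\gamma')\gamma(\Q)+\gamma'\big)\|\wb\|_t .
\]
Suppose next that $\gamma<\infty$. Given any $\om$, take the data $(\yb;\K_\Q\yb)$ that generate it. By \eqref{eq:nubound}, \eqref{eq:gaindelta} and Proposition~\ref{prop:clip}(4),
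\[
\|\Q\om\|_t\le\big((1+\gamma')\gamma+\gamma'\big)\delta_t\le\big((1+\gamma')\gamma+\gamma'\big)(5+6\gamma)\|\om\|_t .
\]
These are the two bounds in \eqref{eq:gains}. \qed

\section{Proof of Theorem~\ref{th:cont}}\label{app:cont}

We begin with two observations on \eqref{eq:twoport}, valid for both choices of $\om$. First, in closed loop, (F2) and (F1) give
\begin{equation}\label{eq:twoportid}
\zb=\nb+\Z_{\K'}(\wb+\J\nb).
\end{equation}
Second, let $\K$ be any controller. Then
\begin{equation}\label{eq:realize}
\Q\om=\zb\ \text{ for all data }\zb=(\yb;\K\yb)\quad\Longrightarrow\quad\text{\eqref{eq:twoport} realizes }\K .
\end{equation}
Indeed, $\ab=\K\yb$ and $\nb=\zb$ then solve \eqref{eq:twoport}, because $\K'\Ob=\Ob$, and the recursive solution is unique.

Now consider \eqref{eq:omegacont}. We have $\|\boldsymbol\varepsilon\|_t=\delta_t$ and $0\le\varepsilon_t\le\mu_t=|\omega_t|$. Also $\|\boldsymbol\mu\|_t\le\delta_t+(1-\lambda^{-1})\|\boldsymbol\mu\|_t$. Hence
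\begin{equation}\label{eq:iso}
\delta_t\le\|\om\|_t\le\lambda\delta_t .
\end{equation}

(1) In closed loop, $\|\om\|_t\le\lambda\|\wb\|_t$. If $\wb\in\ell_p$ and $\Q\in\Lp$, then $\nb\in\ell_p$, and $\zb\in\ell_p$ by \eqref{eq:twoportid}. The same identity gives $\|\zb\|_t\le(1+\gamma')\|\nb\|_t+\gamma'\|\wb\|_t$, from which the gain bound follows.

(2) Fix a stabilizing $\K$. Let $\Omega_t$ be the map $y_{t:0}\mapsto\omega_{t:0}$ obtained with $\ab=\K\yb$, and let $\Sigma_t$ be its image. This map is injective, by induction on $t$. Indeed, if $\omega_t\ne0$, its direction determines $y_t$. If $\omega_t=0$, then $\mu_t=0$, which forces $\varepsilon_0=\dots=\varepsilon_t=0$. In that case $\delta_t=0$ and $y_t=G_t(a_{t-1:0})$.

For $\omega_{t:0}\in\Sigma_t$, let $Q_t(\omega_{t:0})$ be the corresponding value $z_t=(y_t;K_t(y_{t:0}))$. Set $Q_t=0$ outside $\Sigma_t$. By \eqref{eq:realize}, this parameter realizes $\K$.

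Take $\om\in\ell_p$. If $\omega_{t:0}\notin\Sigma_t$ for some $t$, the same holds at all later times, so $\Q\om$ has finite support. Otherwise, by injectivity, $\om$ is generated by a single data sequence $\zb=(\yb;\K\yb)$. These data are explainable by \eqref{eq:iso} and Proposition~\ref{prop:delta}(2), so $\Q\om=\zb\in\ell_p$. Thus $\Q\in\Lp$.

Suppose that $\gamma(\Z_\K)<\infty$. For any $\om$ and $t$, let $s\le t$ be the last index with $\omega_{s:0}\in\Sigma_s$, or $s=-1$ if there is none. By \eqref{eq:gaindelta} and \eqref{eq:iso},
\[
\|\Q\om\|_t=\|\zb\|_s\le\gamma(\Z_\K)\delta_s\le\gamma(\Z_\K)\|\om\|_t .
\]

(3) By Proposition~\ref{prop:delta}(1), $\omega_t$ is a continuous function of the data. So continuous $\K'$ and $\Q$ give a continuous controller.

Conversely, let $\K$ be continuous and stabilizing. Then $\Omega_t$ and $\Z_\K$ are continuous. If $\omega_{t:0}=\Omega_t(y_{t:0})$ has norm at most $M$, then by \eqref{eq:iso} and (F1), $z_{t:0}$ is the response to a disturbance with $\|\wb\|_t\le M$. Such responses form a bounded set. Hence $\Omega_t$ is a proper continuous injection, so $\Sigma_t$ is closed and $\Omega_t^{-1}$ is continuous on it.

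By Tietze's theorem, the map $\omega_{t:0}\mapsto z_t$ on $\Sigma_t$ has a continuous extension $\tilde Q_t$ to the whole space. Define the continuous functions
\[
Q_t(\omega_{t:0})=\max\{0,\,1-t\operatorname{dist}(\omega_{t:0},\Sigma_t)\}\;\tilde Q_t(\omega_{t:0}),
\]
with the distance taken in the $p$-norm. They agree on $\Sigma_t$ with those of point~2, so $\Q$ realizes $\K$. The distance is nondecreasing in $t$, since truncation maps $\Sigma_{t+1}$ into $\Sigma_t$. If it is ever positive, then $\Q\om$ has finite support. If it is always zero, then $\Q\om$ is the same sequence as in point~2. Therefore $\Q\in\Lp$. \qed

\section{Proof of Theorem~\ref{th:ifg}}\label{app:ifg}

(1) Put $\qb=(-\hat\vb;\hat\db)$, so that $\om=\J\qb$. The recursion \eqref{eq:omegaifg} states that $\qb^y=\G(\qb^a+\ab)-\yb$ and $\qb^a=\K'\qb^y$. These are the equations of the base loop with disturbance $(-\yb;\ab)=\J\zb$. Hence $\om=\J\Z_{\K'}(\J\zb)$.

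Let $\wb$ explain $\zb$. By (F2), $\wb+\J\zb$ explains the zero data. Since $\K'\Ob=\Ob$, (F1) gives $\Z_{\K'}(\wb+\J\zb)=\Ob$. Consequently,
\[
\|\om\|_t=\|\Z_{\K'}(\J\zb)-\Z_{\K'}(\J\zb+\wb)\|_t\le\lambda\|\wb\|_t .
\]
By \eqref{eq:zero} we have $\Z_{\K'}\Ob=\Ob$, so $\gamma'\le\lambda$. Identity \eqref{eq:twoportid} then gives $\|\zb\|_t\le(1+\lambda)\|\Q\om\|_t+\lambda\|\wb\|_t$. Stability and the gain bound follow.

(2) For all data, the first equation in \eqref{eq:omegaifg} reads $\yb=\G(\ab+\hat\db)+\hat\vb$. That is, $\om$ explains $\zb$. If $\ab=\K\yb$, then $\Z_\K\om=\zb$ by (F1). By \eqref{eq:realize}, the parameter $\Q=\Z_\K$ realizes $\K$. \qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

Suppose that a plant $\G\in\Lp$ has an exact invertible architecture. We claim that, for all data $\zb$,
\begin{equation}\label{eq:losing}
\zb\text{ is explainable and }\zb\notin\ell_p\iff\om\in\ell_p\text{ and }\nb\notin\ell_p .
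\end{equation}
The left side fails if and only if $\ab=\K\yb$ for some stabilizing $\K$. The ``if'' part is (F1). For ``only if'', let $K_t(y'_{t:0})=a_t$ when $y'_{t:0}=y_{t:0}$, and $K_t(y'_{t:0})=0$ otherwise. For $\yb'\ne\yb$, the sequence $\K\yb'$ has finite support. Since $\G\in\Lp$, the data $(\yb';\K\yb')$ then lie in $\ell_p$ whenever they are explainable. For $\yb'=\yb$, this holds by hypothesis. So $\K$ is stabilizing.

The same construction shows that the right side fails if and only if $\nb=\Q\om$ for some $\Q\in\Lp$. Exactness, Proposition~\ref{prop:bij} and \eqref{eq:equiv} now give \eqref{eq:losing}.

(1) Take $a_t=2^t$ and $y_0=0$. Recursively, let $y_{t+1}$ be an element of $\{0,2^t\}$ that is farthest from $h_{t+1}(z_{t:0})$. These data are explained by $\vb=\Ob$ and suitable $d_t\in\{0,d_t^*\}$, so the left side of \eqref{eq:losing} holds. However, $|\omega_{t+1}|\ge2^{t-1}$, so the right side fails. This is a contradiction.

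(2) Choose a non-Borel set $\mathcal{A}\subset\{0,1\}^{\mathbb{N}}$ that is invariant under changes of finitely many entries. Such a set exists by counting. There are $\mathfrak{c}$ classes of eventually equal sequences, where $\mathfrak{c}$ is the cardinality of the continuum. Hence there are $2^{\mathfrak{c}}$ invariant sets, but only $\mathfrak{c}$ Borel sets.

Let $x\mapsto(b_t(x))_{t\ge0}$ map $\mathbb{R}$ onto $\mathcal{A}$, and define
\[
G_0=0,\qquad G_t(u_{t-1:0})=b_t(u_0)\,u_{t-1}\quad(t\ge1).
\]
Then $\gamma(\G)\le1$. Consider data with $a_t=1$ for all $t$ and $\yb\in\{0,1\}^{\mathbb{N}}$. They are not in $\ell_p$, because $p<\infty$.

These data are explainable if and only if $\yb\in\mathcal{A}$. If $y_t=b_t(x)$ for all $t$, take $\db=(x-1,0,0,\dots)$, for which the required $v_t$ vanishes when $t\ge2$. Conversely, if $\wb\in\ell_p$ explains the data, then
\[
y_t-b_t(1+d_0)=b_t(1+d_0)\,d_{t-1}+v_t\to0 .
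\]
The two binary sequences therefore agree eventually, so $\yb\in\mathcal{A}$.

If an exact invertible architecture existed, \eqref{eq:losing} would give
\[
\mathcal{A}=\Big\{\yb\in\{0,1\}^{\mathbb{N}}:\ \sup_t\|\om\|_t<\infty,\ \ \sup_t\|\nb\|_t=\infty\Big\}.
\]
Each of $\|\om\|_t$ and $\|\nb\|_t$ depends on finitely many entries of $\yb$, and is thus continuous on $\{0,1\}^{\mathbb{N}}$. The set on the right is then Borel, which contradicts the choice of $\mathcal{A}$. Finally, the zero controller stabilizes $\G$, so Theorem~\ref{th:main} shows that $\G$ is discontinuous. \qed

\end{document}
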